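# Tight Approximation Exponents for Fairness-Aware Group Recommendation with Latent Factors and Borda Relevance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fairness-aware group recommendation selects $K$ items for $n$ users so as to maximize a weighted sum of social welfare and fairness. This paper determines how well that can be done when the users' rankings come from a latent factor model of fixed dimension $d\ge3$ and relevance is the top-$K$ Borda score. Let

$$\Delta=\frac{\min(n,K)^{\frac12-\frac1{2(d-1)}}}{K}.$$

We give an efficient randomized algorithm with expected additive error $O(\Delta^2)$ for Variance fairness and $O(\Delta)$ for Least Misery fairness, the latter with an extra factor $\sqrt{\log n}$ when $n>K$. For every fixed trade-off that gives both objectives positive weight, we prove that improving either bound by a factor $\min(n,K)^\varepsilon$ is NP-hard, even when a perfectly fair list of maximum welfare exists. The same exponents are tight for Jain's fairness and the Min-Max Ratio, respectively, against lists whose welfare is bounded away from zero. The exponent is strictly better than the one given by halfspace discrepancy: Borda relevance saves exactly one dimension, whatever the size of the catalogue.

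## 1 INTRODUCTION

A family choosing films or a party choosing restaurants must share one list of recommendations. A list that is good on average can serve some members poorly. Lin et al. [14] address this by giving each member a utility for the whole list and maximizing a weighted sum of social welfare and one of four fairness measures. They state NP-hardness for two of the measures, and propose a greedy algorithm and a rounding heuristic without approximation guarantees.

Their hardness argument uses an unstructured relevance matrix, while their experiments use a very particular one. A matrix factorization model, BPR [20], ranks the items for each user. Each ranking is cut off after $K$ items, and relevance is read from the positions. Of the two ways of doing this that they test, Borda scores perform better. It is therefore natural to ask how far their algorithms can be improved on inputs of this form. Low rank alone does not answer the question, because replacing scores by positions destroys it.

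In this paper we determine the optimal exponent of the additive error for every fixed latent dimension $d\ge3$. For example, when $d=3$ and $n\le K$, the error for Least Misery is $n^{1/4}/K$. General rounding theorems give $n^{1/2}/K$, and the optimal discrepancy bound for halfspaces gives $n^{1/3}/K$. We achieve the exponent $1/4$ and show that no efficient algorithm achieves a smaller one unless NP = RP.

More specifically, the lower bound builds blocks of items that a fair list must take almost entirely or leave almost entirely. These blocks then act as Boolean variables. The upper bound writes the Borda matrix as an average of simpler matrices. Each of these involves only halfspaces tangent to one convex body, and tangency removes one degree of freedom.

Our results are worst-case bounds with constants depending on $d$. We assume that all users rank the same catalogue, so we do not model the step in [14] that sets the relevance of previously rated items to zero.

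Section 2 discusses related work. Section 3 gives the model and states the results. Section 4 proves the lower bounds, Section 5 presents the matching algorithm, and Section 6 concludes.

## 2 RELATED WORK

### 2.1 Group Recommendation

Choosing a common set of items is a form of committee selection [21]. Aziz et al. [3] study the complexity of egalitarian committee rules, including an egalitarian Borda rule. Cygan et al. [9] study approximation schemes for Minimax Approval Voting. Sonar et al. [22] give algorithms and hardness results for Euclidean preferences under the minimax Chamberlin–Courant rule, where a voter counts only her best committee member. We keep the additive utilities and the four fairness measures of [14].

### 2.2 Discrepancy and Rounding

Rounding a fractional list is a discrepancy problem [15]; see [5, 18] for surveys. For arbitrary rankings and $n\le K$, Spencer's theorem [23], in its algorithmic form [16], gives error $O(\sqrt n/K)$. In dimension $d$, a user's Borda vector is a sum of indicators of halfspaces. Matoušek's bound [17] then lowers the exponent to $\frac12-\frac1{2d}$, and Alexander [1] showed that this exponent is optimal for halfspaces. These are the best bounds we know to follow from earlier work.

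The closest hardness result is due to Charikar, Newman and Nikolov [7]. They prove that discrepancy zero is hard to distinguish from worst-case discrepancy, also for set systems with bounded shatter function. We borrow their plan of composing set splitting with a system of high discrepancy.

Our setting differs from theirs in three ways. First, every row must be the Borda vector of a ranking, and all rankings must be realized together in $\mathbb R^d$. Second, the perfectly fair list must also maximize welfare, so that the gap survives scalarization. Third, the known upper bound has the wrong exponent here, so a new one is needed.

## 3 GROUP RECOMMENDATION MODELING WITH LATENT FACTORS

### 3.1 Individual Utility Modeling

There are $n\ge2$ users and $m$ items, and $2\le K\le m$. A *list* is a set of $K$ items. A *fractional list* is a vector $x\in[0,1]^m$ with sum $K$. We identify lists with their indicator vectors.

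**Definition 3.1. Latent Dimension:** An instance has dimension $d$ if there are vectors $p_u,q_i\in\mathbb R^d$ such that each user $u$ ranks the items by decreasing score $\langle p_u,q_i\rangle$, without ties. We write $r_u(i)$ for the position of item $i$, with $1$ the best.

**Definition 3.2. Individual Utility:** With $D=K(K-1)/2$, let

$$rel(u,i)=\max\{K-r_u(i),0\},\qquad U(u,x)=\frac1D\sum_i rel(u,i)\,x_i\in[0,1].$$

These are the Borda relevance and the Proportionality utility of [14].

### 3.2 Social Welfare and Fairness Modeling

**Definition 3.3. Social Welfare and Fairness:** Let $SW(x)$ be the mean of the $n$ utilities, $m_2(x)$ the mean of their squares, and $\mathrm{Var}(x)=m_2(x)-SW(x)^2$. The Least Misery, Min-Max Ratio, Variance and Jain measures are

$$F_{LM}=\min_uU(u,x),\qquad F_M=\frac{\min_uU(u,x)}{\max_uU(u,x)},\qquad F_{Var}=1-\mathrm{Var}(x),\qquad F_J=\frac{SW(x)^2}{m_2(x)},$$

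where $0/0$ is read as $0$.

### 3.3 Problem Formulation

Given a measure $F$ and a rational weight $\lambda$, the task is to find a list maximizing

$$f(I)=\lambda\, SW(I)+(1-\lambda)F(I).$$

The *loss of $I$ against $I^\ast$* is $f(I^\ast)-f(I)$. When no $I^\ast$ is named, it is an optimal list. Throughout,

$$\beta=\frac12-\frac1{2(d-1)},\qquad \nu=\min(n,K),\qquad \Delta=\frac{\nu^\beta}K.$$

Implied constants depend only on the parameters declared fixed.

**Theorem 3.4 (Hardness).** *Fix $d\ge2$, $0<\lambda<1$, $\varepsilon>0$ and a rational $\alpha>0$. In dimension $d$ it is NP-hard to find a list with loss at most*

- *$\Delta\,\nu^{-\varepsilon}$ for Least Misery or the Min-Max Ratio;*
- *$\Delta^2\nu^{-\varepsilon}$ for Variance or Jain's fairness.*

*This holds even if the latent vectors are given, $K=\Theta(n^\alpha)$, and some list of maximum welfare gives all users the same utility, which is at least $7/9$. For $\alpha\ge1$ we may also require $n\le K$. An efficient randomized algorithm with such expected loss would imply NP = RP.*

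**Theorem 3.5 (Integrality gap).** *Fix $d\ge2$ and $0<\lambda<1$. For all $n_0,K_0\ge2$ there is an instance of dimension $d$, with $n=\Theta(n_0)$ and $K=\Theta(K_0)$, and a fractional list $x$ with the following property. Every list loses $\Omega(\Delta)$ against $x$ for Least Misery and the Min-Max Ratio, and $\Omega(\Delta^2)$ for Variance and Jain's fairness.*

**Theorem 3.6 (Algorithm).** *Fix $d\ge3$. Put $\kappa=1$ if $n\le K$ and $\kappa=\sqrt{\log n}$ otherwise. Given the relevances of an instance of dimension $d$, a measure $F$, a weight $\lambda\in[0,1]$ and a number $w\in(0,1]$, a randomized algorithm finds a list in expected polynomial time with the following guarantee.*

| Measure | Expected loss | Against |
|---|---|---|
| Least Misery | $O(\kappa\Delta)$ | every fractional list |
| Variance | $O(\Delta^2)$ | every fractional list |
| Min-Max Ratio | $O(\kappa\Delta/w)$ | every list with $SW\ge w$ |
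| Jain | $O(\Delta^2/w^2)$ | every list with $SW\ge w$ |

None of these bounds depends on $m$. For fixed $d\ge3$ and $0<\lambda<1$, the last two theorems also determine the worst additive gap of the convex relaxations considered in [14]. It is $\Theta(\Delta^2)$ for Variance, and $\Theta(\Delta)$ for Least Misery when $n\le K$.

## 4 LOWER BOUNDS

We reduce from 2-2 Set Splitting, which is NP-hard [11]. Its input is a nonempty family of four-element subsets of a ground set. The family is *splittable* if some 0/1 assignment to the ground set puts exactly two ones in every subset. Put $k=d-1$.

**Proposition 4.1.** *Fix $d\ge2$ and $0<\lambda<1$. A set splitting instance determines an integer $s$, linear in its number of elements and subsets, with the following property. For all integers $L\ge2$ and $W\ge M:=L^k$, one can construct in time polynomial in $s$ and $W$ an instance of dimension $d$ with*

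$$n=\Theta(sM),\qquad K=3s(M+W),$$

*whose maximum welfare $w^\ast$ is at least $7/9$, such that:*

1. *Some fractional list gives every user utility $w^\ast$.*
2. *If the family is splittable, some list gives every user utility $w^\ast$.*
3. *Otherwise, put $\delta=(sM)^\beta/(s^2K)$. Every list loses $\Omega(\delta)$ against the fractional list in (1) for $F_{LM}$ and $F_M$, and $\Omega(\delta^2)$ for $F_{Var}$ and $F_J$.*

### 4.1 Encoding the Constraints

For a set $\mathcal C$ of positive integers, a vector $z\in\mathbb R^{\mathcal C}$ and an integer $\sigma$, define

$$\Phi_\sigma(z)=\sum_{c>c',\ c+c'=\sigma}(z_c-z_{c'}).$$

**Lemma 4.2.** *From a set splitting instance one can compute in polynomial time a set $\mathcal C$ of $s$ labels and a set $\Sigma$ of at most $2s$ sums of two distinct labels, with the following properties. Every sum of two distinct labels is at least $5$ and arises from at most two pairs. If the family is splittable, the system $\Phi_\sigma(z)=0$ $(\sigma\in\Sigma)$ has a 0/1 solution with exactly $s/2$ ones. Otherwise its only 0/1 solutions are constant.*

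**Proof.** Introduce separate unknowns $x_v,\bar x_v$ for each ground element $v=1,2,\dots$. For $v\ne1$ write the equation $x_v+\bar x_v=x_1+\bar x_1$. For each subset $\{v_1,v_2,v_3,v_4\}$ write

$$x_{v_1}+x_{v_2}=\bar x_{v_3}+\bar x_{v_4},\qquad \bar x_{v_1}+\bar x_{v_2}=x_{v_3}+x_{v_4}.$$

In a 0/1 solution all sums $x_v+\bar x_v$ are equal. If their value is $0$ or $2$, the solution is constant. If it is $1$, then $x$ splits the family. Conversely, a splitting gives a solution in which exactly half of all occurrences of unknowns equal $1$.

Number the equations $j=0,1,\dots$. In equation $j$, label the two occurrences on the left $10\cdot27^j$ and $13\cdot27^j$, and those on the right $27^j$ and $4\cdot27^j$. The base-27 digits of a sum of two distinct labels determine the pair, except for the coincidence $1+13=4+10$ within an equation. Hence $\Phi_{14\cdot27^j}(z)=0$ is equation $j$.

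Put all the numbers $14\cdot27^j$ in $\Sigma$. Also put in $c+c'$ whenever $c,c'$ label consecutive occurrences of the same unknown. These occurrences lie in different equations, so the resulting constraint is $z_c=z_{c'}$. □

### 4.2 Detecting Partly Chosen Blocks

Let $Y=\{0,\dots,L-1\}^k$ and $P=4kL^2$. For an integer vector $a=(a_2,\dots,a_k)$ with all $|a_i|<4L$, put

$$\ell_a(y)=4Ly_1+\sum_{i=2}^k a_iy_i .$$

Then $|\ell_a(y)|\le P$ on $Y$. For an integer $j\in[-2P,P]$, define the *slab*

$$Y_{a,j}=\{y\in Y:\ j\le\ell_a(y)<j+L\}.$$

All other $j$ would give empty slabs. For $h:Y\to\mathbb R$, write $h(Y_{a,j})$ for the sum of $h$ over the slab.

The next lemma is a finite version of the classical lower bound for halfspaces [1], proved by the Fourier method of Roth and Beck (see [18]). Sparsification keeps the number of slabs, and hence of users, small.

**Lemma 4.3.** *In time polynomial in $M$ one can find a multiset $\mathcal S$ of between $M$ and $17M$ pairs $(a,j)$ such that, for all $h:Y\to\mathbb R$,*

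$$\sum_{(a,j)\in\mathcal S}h(Y_{a,j})^2=\Omega(M^{2\beta})\,\|h\|_2^2 .$$

**Proof.** Write $\mathrm e(\xi)=\exp(2\pi\sqrt{-1}\,\xi)$. By Parseval's identity,

$$\sum_jh(Y_{a,j})^2=\int_0^1\Big(\frac{\sin\pi L\xi}{\sin\pi\xi}\Big)^2\Big|\sum_yh(y)\,\mathrm e(\xi\ell_a(y))\Big|^2d\xi .$$

Keep only $\xi\in[\frac1{4L},\frac1{2L}]$, where the first factor is at least $(2L/\pi)^2$.

For such $\xi$, consider the symmetric $L\times L$ matrix whose entries at distance $v$ from the diagonal are

$$\sum_{|b|<4L}\Big(1-\frac{|b|}{4L}\Big)\mathrm e(b\xi v)=\frac1{4L}\Big(\frac{\sin4\pi L\xi v}{\sin\pi\xi v}\Big)^2 .$$

Its diagonal entries are $4L$. For $1\le v<L$ we have $\sin\pi\xi v\ge2\xi v\ge v/(2L)$, so the entry is at most $L/v^2$. By diagonal dominance, the least eigenvalue is at least $4L-\pi^2L/3\ge L/2$. Take the $(k-1)$-fold tensor power of this matrix. Since the weights $1-|b|/(4L)$ are at most $1$, we get

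$$\sum_a\Big|\sum_yh(y)\,\mathrm e(\xi\ell_a(y))\Big|^2\ge\Big(\frac L2\Big)^{k-1}\sum_{y_2,\dots,y_k}\Big|\sum_{y_1}h(y)\,\mathrm e(4L\xi y_1)\Big|^2 .$$

As $4L\xi$ runs over a full period, the sum on the right integrates to $\|h\|_2^2/(4L)$. Therefore $\sum_{a,j}h(Y_{a,j})^2=\Omega(L^k)\|h\|_2^2$. The number of pairs $(a,j)$ is $Z=O(L^{k+1})$.

We now use the theorem of Batson, Spielman and Srivastava [6, Theorem 3.1]. Given vectors $v_i\in\mathbb R^N$, it finds in deterministic polynomial time weights $\omega_i\ge0$, at most $4N$ of them nonzero, with

$$\sum v_iv_i^{\mathsf T}\preceq\sum\omega_iv_iv_i^{\mathsf T}\preceq9\sum v_iv_i^{\mathsf T}.$$

Apply it to the indicator vectors of the slabs, each extended by a coordinate equal to $1$. That coordinate gives $Z\le\sum\omega_i\le9Z$. Take slab $i$ with multiplicity $\lceil M\omega_i/Z\rceil$. The total multiplicity lies between $M$ and $9M+4(M+1)\le17M$. The sum of squares is at least $(M/Z)\,\Omega(L^k)\|h\|_2^2=\Omega(M/L)\|h\|_2^2$, and $M/L=M^{2\beta}$. □

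### 4.3 The Construction

Put $G=M+W$, $H=sG$ and $K=3H$.

**Items.** There are four sets $T,X,X',B$ of $H$ items each. The sets $X$ and $X'$ are divided into blocks $X_c$ and $X'_c$ of size $G$, one for each label $c\in\mathcal C$. Block $X_c$ consists of $M$ *grid items* $(c,y)$, $y\in Y$, and $W$ *markers*.

**Users.** Enumerate the labels by $\iota(c)\in\{1,\dots,s\}$, and define

$$\mu_c(t)=8Ps\,t-5P\,\iota(c),\qquad \varphi_c(t)=ct-c^2 .$$

The *positive users* have vectors $(1,a,t)\in\mathbb R^d$ and come in disjoint pairs.

- For each $c\in\mathcal C$ and $(a,j)\in\mathcal S$, a *slab pair* consists of the two users $(1,a,t)$ with $\mu_c(t)=j-\frac12$ and $\mu_c(t)=j+L-\frac12$. Both values lie in $[-3P,3P]$, so $0\le t\le1$.
- For each $\sigma\in\Sigma$, an *equation pair* consists of $(1,0,\sigma-\frac14)$ and $(1,0,\sigma+\frac14)$.

For every positive user $u$ we add a user $\bar u$ with the opposite vector. Thus $n=4(s|\mathcal S|+|\Sigma|)=\Theta(sM)$.

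**Scores.** An item vector in $\mathbb R^d$ is the same thing as an affine function of $(a,t)$. We use the following functions.

| Item | Score for the user $(1,a,t)$ |
|---|---|
| in $T$ | $3\Lambda'$ |
| grid item $(c,y)$ | $\Lambda'+\Lambda\varphi_c(t)+\ell_a(y)$ |
| marker in $X_c$ | $\Lambda'+\Lambda\varphi_c(t)+\mu_c(t)$ |
| in $X'_c$ | $-\Lambda'-\Lambda\varphi_c(t-\frac12)$ |
| in $B$ | $-3\Lambda'$ |

Note that

$$\varphi_c(t)-\varphi_{c'}(t)=(c-c')(t-c-c').\tag{1}$$

For every positive user, both $t$ and $t-\frac12$ are at distance at least $\frac14$ from all sums of two distinct labels. Choose $\Lambda$ larger than eight times every value $|\ell_a(y)|$ and $|\mu_c(t)|$ that occurs. Then choose $\Lambda'$ large enough that all positive users rank $T$ above $X$ above $X'$ above $B$. By (1), each block is contiguous in each ranking. The blocks of $X$ are ordered by $\varphi_c(t)$, and those of $X'$ by $-\varphi_c(t-\frac12)$.

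Finally, add $i\eta$ to the score of the $i$-th item, with $\eta>0$ too small to reverse any strict comparison. This breaks ties in the same way for all positive users. All numbers have polynomial bit length.

**Welfare.** User $\bar u$ has the reverse ranking of $u$. The sum $rel(u,i)+rel(\bar u,i)$ does not depend on $u$. It equals $2H-1$ on $X\cup X'$. On $T\cup B$ it exceeds $2H-1$ by the amounts $1,1,2,2,\dots,H,H$. Consequently

$$U(u,I)+U(\bar u,I)=2\,SW(I)\quad\text{for all positive }u.\tag{2}$$

Welfare is maximized exactly by the lists containing $T\cup B$, and its maximum is

$$w^\ast=\frac{H(7H-2)}{2D}=\frac{7H-2}{9H-3}>\frac79 .$$

The $b$ smallest of the excess amounts sum to at least $b^2/4$. So a list omitting $b$ items of $T\cup B$ has

$$SW(I)\le w^\ast-\frac{b^2}{8D}.\tag{3}$$

**Differences within pairs.** Fix a list $I$. Let $\zeta_c=|I\cap X_c|/G$, let $\theta_c$ be the fraction of the markers of $X_c$ that lie in $I$, and put

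$$h_c(y)=\theta_c-\mathbf 1[(c,y)\in I].$$

Consider the slab pair $u,u'$ for $c$ and $(a,j)$. The two users order the blocks identically, and they order the grid items in each block identically. For $c'\neq c$, the value $\mu_{c'}(t)$ is at least $2P$ for both users or at most $-2P$ for both. So the only change from $u$ to $u'$ is that the markers of $X_c$ overtake the grid items of $X_c$ in the slab. Each marker gains $|Y_{a,j}|$ points of relevance, and each of those grid items loses $W$. Hence

$$U(u',I)-U(u,I)=\frac WD\,h_c(Y_{a,j}).\tag{4}$$

Now consider the equation pair $u,u'$ for $\sigma$. For both users all $\mu_c(t)$ exceed $P$, so the order inside each block is the same. The order of $X'$ is also the same, because no integer lies between $\sigma-\frac34$ and $\sigma-\frac14$. By (1), $X_c$ overtakes $X_{c'}$ exactly when $c>c'$ and $c+c'=\sigma$. Hence

$$U(u',I)-U(u,I)=\frac{G^2}D\,\Phi_\sigma(\zeta).\tag{5}$$

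### 4.4 Analysis of the Reduction

**Proof of Proposition 4.1.** Every user gets total relevance $H(5H-1)/2$ from $T\cup B$, and $H(2H-1)$ from $X\cup X'$. So the fractional list equal to $1$ on $T\cup B$ and $\frac12$ elsewhere gives everyone utility $w^\ast$. This proves part (1).

*"Splittable ⇒ a perfectly fair list."* Take the solution $z$ with $s/2$ ones from Lemma 4.2. Let $I$ consist of $T\cup B$ and all blocks $X_c,X'_c$ with $z_c=1$. Then $|I|=K$ and $SW(I)=w^\ast$.

Let $u$ belong to a slab pair or be the first user of an equation pair. No sum of two distinct labels lies between $t-\frac12$ and $t$, so $u$ orders the blocks of $X'$ in the reverse order of those of $X$. If $j$ blocks of $X$ lie below $X_c$, then $X_c\cup X'_c$ has total relevance

$$G(H+Gj)+G\cdot G(s-1-j)+G(G-1)=G(2H-1).$$

The chosen blocks therefore contribute $H(2H-1)/2$, and $U(u,I)=w^\ast$. Equation (5) extends this to the second user of each equation pair, and (2) extends it to the users $\bar u$.

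*"Not splittable ⇒ every list loses."* Let $I$ omit $b$ items of $T\cup B$. We claim that

$$SW(I)\le w^\ast-\Omega(1)\qquad\text{or}\qquad \mathrm{Var}(I)=\Omega(\delta^2).\tag{6}$$

If $b\ge H/100$, the first alternative follows from (3). So assume $b<H/100$. Let $Q$ be the sum of $(U(u',I)-U(u,I))^2$ over all slab pairs and equation pairs. The pairs are disjoint, so $\mathrm{Var}(I)\ge Q/(2n)$.

*Case 1: some $\zeta_c$ lies in $[0.1,0.9]$.* We show that $\|h_c\|_2^2\ge M/400$. If $\theta_c\in[0.05,0.95]$, then every $|h_c(y)|$ is at least $0.05$. Otherwise $|\theta_c-\zeta_c|\ge0.05$. The number $\zeta_c$ lies between $\theta_c$ and the chosen fraction of the grid items of $X_c$. Hence the mean of $h_c$ has absolute value at least $0.05$, which gives the same bound. By (4) and Lemma 4.3,

$$Q=\Omega(W^2M^{1+2\beta}/D^2).\tag{7}$$

*Case 2: Case 1 fails, and rounding $\zeta$ gives a nonconstant 0/1 vector $z$.* By Lemma 4.2, $|\Phi_\sigma(z)|\ge1$ for some $\sigma\in\Sigma$. This form involves at most four coordinates, so $|\Phi_\sigma(\zeta)|\ge0.6$. Since $G^2\ge WM$ and $2\beta\le1$, equation (5) gives (7) again.

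In both cases we use $K\le6sW$, which gives $W/D\ge1/(3sK)$. Together with $n=O(sM)$, inequality (7) yields

$$\mathrm{Var}(I)=\Omega\Big(\frac{M^{2\beta}}{s^3K^2}\Big)=\Omega(\delta^2).$$

*Case 3: all $\zeta_c<0.1$, or all $\zeta_c>0.9$.* The list has $H+b$ items in $X\cup X'$. So one of $X,X'$ contains at least $0.9H$ chosen items, and the other contains at most $0.11H$.

For a positive user $u$, sum $rel(u,i)-rel(\bar u,i)$ over $I$. This quantity takes the values $1,3,\dots,2H-1$ on $X$, and their negatives on $X'$. The fuller set contributes at least $0.81H^2$ in absolute value, and the other at most $0.22H^2$. The sum over all of $T\cup B$ is zero, so its chosen items contribute at most $3Hb\le0.03H^2$ in absolute value. Hence

$$|U(u,I)-U(\bar u,I)|\ge0.56H^2/D\ge1/9 .$$

This holds for every $u$, so $\mathrm{Var}(I)=\Omega(1)$. As $\delta\le1$, claim (6) follows.

It remains to pass from (6) to the four objectives. By (2), the utilities are distributed symmetrically about their mean. They also lie in $[0,1]$. Therefore

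$$F_{LM}\le SW-\sqrt{\mathrm{Var}},\qquad F_M\le1-\sqrt{\mathrm{Var}},\qquad F_J\le1-\mathrm{Var}=F_{Var}.$$

The fractional list has $SW=F_{LM}=w^\ast$ and $F_M=F_J=F_{Var}=1$. Since $SW(I)\le w^\ast$ and $0<\lambda<1$, either alternative in (6) gives part (3). □

**Proof of Theorem 3.4.** Take $L=s^{\lceil6/\varepsilon\rceil}$. If $\alpha\ge1$, take $W=\lceil C(sM)^\alpha/s\rceil$, with a constant $C\geq 1$ large enough that $n\le K$. If $\alpha<1$, take $W=M$ and copy all users equally often so that $K=\Theta(n^\alpha)$. Copying changes neither welfare nor fairness.

In both cases the instance has polynomial size, $\nu=\Theta(sM)$ and $\delta=\Theta(\Delta/s^2)$. Moreover $s^4=O(\nu^{2\varepsilon/3})$. So the gaps in Proposition 4.1 exceed the losses in the theorem by a factor that tends to infinity with $s$. Evaluating the returned list then decides splittability, and instances with bounded $s$ can be solved directly. For a randomized algorithm, Markov's inequality gives a test with one-sided error. □

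**Proof of Theorem 3.5.** Use the family of all four-element subsets of a five-element set. Its equations force every variable to equal $\frac12$, so it is not splittable. Here $s$ is a constant. Take $L=\lceil\min(n_0,K_0)^{1/k}\rceil$ and $W=\max(M,K_0)$, and use $\lceil n_0/M\rceil$ copies of each user. Then $\delta=\Theta(\Delta)$, and parts (1) and (3) of Proposition 4.1 apply. □

## 5 OPTIMIZATION FRAMEWORK WITH OPTIMAL EXPONENTS

Like Algorithm 2 of [14], our algorithm solves a relaxation and rounds the solution. It replaces the selection of the $K$ largest coordinates by a rounding that nearly preserves every utility.

> **Algorithm 1: Balanced Rounding for Fairness-Aware Recommendation**
>
> 1. Compute a fractional list $x$ as described in Section 5.3.
> 2. Move to a fractional list with the same utilities and at most $n+1$ fractional coordinates.
> 3. If $n\le K$ and the measure is $F_{LM}$ or $F_M$, round by Lemma 5.4(b). Otherwise round by Lemma 5.4(a).
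> 4. Output the resulting list.

### 5.1 Borda Relevance Saves One Dimension

The factorization norm $\gamma_2(A)$ is the minimum, over all factorizations $A=A_1A_2$, of the largest Euclidean row norm of $A_1$ times the largest Euclidean column norm of $A_2$. We use three standard facts [13, 19]:

- $\gamma_2$ is a norm.
- A factorization within a factor $2$ of optimal can be computed in polynomial time.
- $\gamma_2(A)$ is the maximum, over probability vectors $\pi$ on the rows and $\mu$ on the columns, of the sum of the singular values of the matrix $(\sqrt{\pi_u}\,A_{ui}\sqrt{\mu_i})$.

For a nonempty set $R$ of items, let $E_R$ be the 0/1 matrix with $E_R(u,i)=1$ when $u$ strictly prefers $i$ to every item of $R$. The following count is in the spirit of the zone theorem for convex surfaces [2].

**Lemma 5.1.** *In dimension $d$, the restriction of $E_R$ to any $N\ge1$ columns has $O(N^{d-1})$ distinct rows. The constant does not depend on $R$.*

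**Proof.** Columns in $R$ are zero, so we discard them. By perturbing and scaling the user vectors, we may assume that each has first coordinate $\pm1$. We treat the two signs separately.

Write $p=(\pm1,p')$ and work in $\mathbb R^d$ with coordinates $(p',t)$. Each column $i$ defines the hyperplane $t=\langle p,q_i\rangle$. The set

$$C=\{(p',t):\ t\ge\max_{j\in R}\langle p,q_j\rangle\}$$

is closed and convex. Represent user $u$ by the boundary point of $C$ with $p'=p'_u$. This point lies on none of the hyperplanes, and the cell containing it determines row $u$.

Add $d+1$ hyperplanes bounding a simplex around all user points. Perturb the arrangement into general position without crossing any user point. Call a closed face *mixed* if it meets both $C$ and its complement. Every user lies in a bounded mixed cell. In each such cell choose an inclusion-minimal mixed face $\Psi$. It has dimension at least one.

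If $\Psi$ is an edge, its line contains at most two mixed edges, because the line meets $C$ in a closed interval.

Suppose $\Psi$ has dimension at least two. Its relative boundary is connected and none of its facets is mixed. So that boundary lies entirely inside $C$ or entirely outside. The first option would give $\Psi\subseteq C$ by convexity. Hence the convex set $C\cap\mathrm{aff}\,\Psi$ meets $\Psi$ and avoids its relative boundary. It therefore lies in the relative interior of $\Psi$, so the flat $\mathrm{aff}\,\Psi$ determines $\Psi$.

There are $O(N^{d-1})$ flats of positive dimension. Each contributes at most two chosen faces, and each face belongs to at most $2^d$ cells. □

The next step is a routine use of the packing lemma ([12]; see [18, Chapter 5]). Suppose a 0/1 matrix has $O(N^k)$ distinct rows on every set of $N$ columns, for every $N$, where $k>1$ is fixed. The lemma says that, for any probability measure on the columns and any $\eta\in(0,1]$, a set of rows that pairwise differ on measure more than $\eta$ has $O(\eta^{-k})$ members. The weighted form follows from the uniform one by repeating columns.

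**Lemma 5.2.** *For $d\ge3$, the restriction of $E_R$ to any $N$ columns has $\gamma_2=O(N^\beta)$.*

**Proof.** Let $k=d-1$. Fix $\pi$ and $\mu$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the weighted matrix. Then $\sigma_1\le1$.

Let $r\ge1$. By Lemma 5.1 and the packing lemma, a maximal packing gives at most $r$ rows such that every row differs from one of them on $\mu$-measure $O(r^{-1/k})$. Replace every row by its representative. The new matrix has rank at most $r$, and the weighted squared Frobenius error is $O(r^{-1/k})$. Therefore

$$r\sigma_{2r}^2\le\sum_{j>r}\sigma_j^2=O(r^{-1/k}).$$

So $\sigma_j=O(j^{\beta-1})$. At most $N$ singular values are nonzero and $\beta>0$, so their sum is $O(N^\beta)$. □

**Theorem 5.3.** *Fix $d\ge3$ and let $A_{ui}=rel(u,i)/K$. In dimension $d$, the restriction of $A$ to any $N$ columns has $\gamma_2=O(N^\beta)$, uniformly in $n$, $m$ and $K$.*

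**Proof.** We sample in the manner of Clarkson and Shor [8], and then correct the sampling probabilities row by row. Put each item of the catalogue in $R$ independently with probability $1/K$. Let $\rho_u$ be the best position that $u$ gives to an item of $R$, with $\rho_u=\infty$ and $E_R=0$ if $R$ is empty. For $j\le K$,

$$\Pr[\rho_u=j]=\frac1K\Big(1-\frac1K\Big)^{j-1}.$$

Set $\omega_u(R)=(1-1/K)^{1-\rho_u}$ if $\rho_u\le K$, and $\omega_u(R)=0$ otherwise. Then $0\le\omega_u(R)\le e$. Since $E_R(u,i)=1$ exactly when $r_u(i)<\rho_u$,

$$\mathbb E\big[\omega_u(R)\,E_R(u,i)\big]=\sum_{r_u(i)<j\le K}\frac1K=A_{ui}.$$

Thus $A$ is an average of matrices obtained from the $E_R$ by scaling rows by factors in $[0,e]$. Such a scaling multiplies $\gamma_2$ by at most $e$. Lemma 5.2 and the triangle inequality finish the proof. □

### 5.2 Rounding to Exactly K Items

We use two algorithmic results.

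**Gram–Schmidt walk** [4, Theorem 1.3 of the arXiv version]. Given vectors $v_i$ of norm at most $1$, one can sample in polynomial time signs $\chi_i$ such that $\mathbb E\exp\langle y,\sum\chi_iv_i\rangle\le\exp(20\|y\|_2^2)$ for all $y$.

**Partial coloring** [16, Theorem 4]. Let $x\in[0,1]^N$, and let vectors $v_j$ have thresholds $c_j\ge0$ with $\sum_j\exp(-c_j^2/16)\le N/16$. Then one can find $x'\in[0,1]^N$ such that $|\langle x'-x,v_j\rangle|\le c_j\|v_j\|_2$ for all $j$, and at least half of the coordinates of $x'$ are within $\eta$ of $\{0,1\}$. The expected time is polynomial in the input size and $1/\eta$.

Part (a) below rounds one binary digit at a time, as in [15], and keeps the cardinality by pairing coordinates, as in [10].

**Lemma 5.4.** *Let $x$ be a fractional list in an instance of fixed dimension $d\ge3$, and write $Z_u=U(u,I)-U(u,x)$. Each of the following can be found in expected polynomial time:*

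*(a) a random list $I$ with $\mathbb E Z_u=0$ and $\mathbb EZ_u^2=O(\Delta^2)$ for all $u$, and $\mathbb E\max_u|Z_u|=O(\Delta\sqrt{\log n})$;*

*(b) when $n\le K$, a list $I$ with $\max_u|Z_u|=O(\Delta)$.*

**Proof.** We have $U(u,x)=\frac2{K-1}(Ax)_u$, so we bound the change in $Ax$. First move to a vertex of the polytope of fractional lists with the same value of $Ax$. At most $n+1$ coordinates are then fractional.

(a) Let $b=\lceil\log_2m\rceil$ and $S_i=x_1+\dots+x_i$, and take $\xi$ uniform in $[0,1)$. Replace $x_i$ by

$$2^{-b}\big(\lfloor2^bS_i+\xi\rfloor-\lfloor2^bS_{i-1}+\xi\rfloor\big).$$

This rounds each coordinate without bias to a neighboring multiple of $2^{-b}$. It keeps the sum and all integer coordinates. The change in each $(Ax)_u$ has mean zero and absolute value at most $1$, so its moment generating function at $\tau$ is at most $\exp(\tau^2/2)$.

Now take $j=b,b-1,\dots,1$ in turn, and consider the coordinates that are odd multiples of $2^{-j}$. Their number $N_j$ is even, because all coordinates sum to an integer. Also

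$$N_j\le\min(n+1,\,2^jK)\le2^j\nu .$$

By Theorem 5.3, these columns of $A$ factor as $A_1A_2$, where the columns of $A_2$ have norm at most $\frac12$ and the rows of $A_1$ have norm $O(N_j^\beta)$. Pair the coordinates, and run the Gram–Schmidt walk on the differences of the paired columns of $A_2$. For a pair with sign $\chi$, add $\chi2^{-j}$ to its first coordinate and subtract $\chi2^{-j}$ from its second.

The result is a fractional list whose coordinates are multiples of $2^{-(j-1)}$. Conditionally on the earlier steps, the change in $(Ax)_u$ has moment generating function at most

$$\exp\big(O(\tau^24^{-j}N_j^{2\beta})\big)\le\exp\big(O(\tau^22^{-j}\nu^{2\beta})\big).$$

After step $j=1$ we have a list. Multiplying the bounds gives $\mathbb E\exp(\tau Z_u)\le\exp(O(\tau^2\Delta^2))$ for all real $\tau$. Expanding at $\tau=0$ gives the claims about the mean and the second moment. The usual subgaussian maximal inequality gives the last claim.

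(b) Call a coordinate *active* if it is more than $1/m$ away from $\{0,1\}$. Suppose there are $N\ge32$ active coordinates. Factor the active columns of $A$ as $A_1A_2$, where the columns of $A_2$ have norm at most $1$ and the rows of $A_1$ have norm $O(N^\beta)$.

The squared Frobenius norm of $A_2$ is at most $N$, so at most $N/64$ of its singular values exceed $8$. Let $V$ be the span of the corresponding right singular vectors. The projection of any row of $A_1A_2$ onto $V^\perp$ has norm $O(N^\beta)$.

Apply partial coloring to the active coordinates with $\eta\le1/m$. Use threshold $0$ for a basis of $V$ and for the all-ones vector. Use threshold $4\sqrt{\ln(64n/N)}$ for the $n$ projected rows. The hypothesis holds because

$$N/64+1+N/64\le N/16 .$$

The step preserves the sum and is orthogonal to $V$. It therefore changes each $(Ax)_u$ by

$$O\big(N^\beta\sqrt{\ln(64n/N)}\big)=O(n^{\beta/2}N^{\beta/2}).$$

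Repeat this step. The number $N$ starts at no more than $n+1$ and at least halves each time, so the changes sum to $O(n^\beta)$.

When fewer than $32$ coordinates are active, round all coordinates to the nearest integer. This moves $x$ by at most $17$ in $\ell_1$ norm. Adding or removing at most $17$ items then restores the size $K$. The entries of $A$ lie in $[0,1]$, so these last changes cost $O(1)$. □

### 5.3 The Four Fairness Semantics

**Proof of Theorem 3.6.** For Least Misery, maximizing $f$ over fractional lists is a linear program. For Variance it is a convex quadratic program. In these two cases let $x$ be an optimum.

The other two relaxations need not be convex, so we enumerate. The welfare of a list is a multiple of $1/(nD)$, and its largest utility is a multiple of $1/D$. For each possible welfare value $w'\ge w$ we solve the following programs over fractional lists with $SW=w'$.

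- For Jain's fairness, minimize $m_2$.
- For the Min-Max Ratio, maximize the least utility, once for each possible upper bound on the largest utility.

Let $x$ be the solution with the largest value of $f$. Then $SW(x)\ge w$, and $f(x)\ge f(I^\ast)$ for every list $I^\ast$ with $SW(I^\ast)\ge w$. If no program is feasible, there is no such list and nothing to prove.

Round $x$ as in Algorithm 1, and put $Z=\max_u|Z_u|$.

*Least Misery.* Both $SW$ and $F_{LM}$ change by at most $Z$, and $\mathbb EZ=O(\kappa\Delta)$.

*Min-Max Ratio.* Welfare changes by at most $Z$. Let $a\le b$ be the least and largest utilities under $x$, so that $b\ge w$. Then

$$F_M(I)\ge\frac{a-Z}{b+Z}\ge\frac ab-\frac{2Z}w .$$

*Variance.* The errors have mean zero. So $\mathbb E\,SW(I)=SW(x)$, and the cross term in the variance has expectation zero. This gives

$$\mathbb E\,\mathrm{Var}(I)\le\mathrm{Var}(x)+\frac1n\sum_u\mathbb EZ_u^2=\mathrm{Var}(x)+O(\Delta^2).$$

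*Jain's fairness.* Again $\mathbb E\,SW(I)=SW(x)$, and $\mathbb E\,m_2(I)\le m_2(x)+O(\Delta^2)$. Since $SW=\sqrt{F_J\,m_2}$, the Cauchy–Schwarz inequality gives

$$\mathbb EF_J(I)\ge\frac{SW(x)^2}{m_2(x)+O(\Delta^2)}\ge F_J(x)-O(\Delta^2/w^2).$$

The last step uses $m_2(x)\ge w^2$. □

### 5.4 Comparison with the Greedy Algorithm

The greedy algorithm of [14] repeatedly adds the item that maximizes $f$. For Least Misery its loss need not tend to zero as $K$ grows.

Let $\lambda=\frac12$ and let $K$ be a multiple of $300$. Place $K$ items at generic positions on each of three rays in the plane, at angles of $120^\circ$. Put $100$ users on the first ray and one user on each of the others. The best $K/3$ items of each ray form a list that gives every user utility at least $5/9$.

As long as the greedy algorithm has used only the first ray, no single item makes $F_{LM}$ positive, so it maximizes welfare. It therefore takes all $99K/100$ items of the first ray that have relevance at least $K/100$. One of the two other users then receives at most $K/200$ relevant items and has utility at most $0.01$. The greedy value is at most $0.505$, so the loss exceeds $0.05$. On the same instances, viewed in dimension $3$, Algorithm 1 loses $O(1/K)$.

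## 6 CONCLUSION

We studied fairness-aware group recommendation with top-$K$ Borda relevance and rankings of fixed latent dimension $d\ge3$. For a fixed weight $0<\lambda<1$, and unless NP = RP, the best additive error of an efficient algorithm is $\Delta$ for Least Misery and $\Delta^2$ for Variance. These bounds are tight up to a factor $\nu^\varepsilon$, and a further $\sqrt{\log n}$ for Least Misery when $n>K$. The Min-Max Ratio and Jain's fairness have the same respective exponents against lists whose welfare is bounded away from zero.

We leave open whether the factor $\sqrt{\log n}$ is needed. We also leave open the optimal exponent for the binary relevance of [14], where the row weights in the proof of Theorem 5.3 would no longer be bounded.
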